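# UNIVERSALITY OF ENDPOINT CORRECTION IN DIFFUSION MODELS UNDER GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No constant score multiplier makes the probability flow recover the posterior mean of a nontrivial finite Gaussian mixture. Simple Endpoint Correction, which combines two flow endpoints, has been observed to remove part of the error. We ask how much error survives when more endpoints are combined. For almost every scalar mixture and all but countably many noise levels, affine combinations of endpoints approximate **every measurable denoiser** in probability, even if all multipliers lie in an arbitrarily short interval. After clipping, they approach the minimum mean-squared error and every point of the optimal perception–distortion curve. At high noise, clipping is unnecessary. In higher dimensions, universality holds with coordinatewise coefficients under a condition on the modes that is satisfied at low noise. Scalar coefficients suffice there for almost every two-component mixture with a shared covariance. The proof continues the multiplier into the complex plane, where the endpoint separates into monomials oscillating at distinct frequencies.

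## 1 INTRODUCTION

A frozen diffusion model gives a family of denoisers: multiply its score by a constant $\lambda$ and follow the reverse flow to its endpoint $T_\lambda$. Wang et al. (2026) use this family to control the perception–distortion (PD) tradeoff. For a Gaussian source, $T_2$ is the posterior mean.

Anonymous (2027) proves that the whole family stays a positive distance from the posterior mean of every nontrivial finite Gaussian mixture model (GMM). That paper proposes Simple Endpoint Correction (SEC), an affine combination of two endpoints, and measures error reductions of about 9–34% on synthetic mixtures. It does not determine what combinations of endpoints can represent.

This leaves a natural question. **Does the lower bound survive when arbitrarily many endpoints are combined?** There is reason to think so. The posterior mean depends on the score at one noise level, whereas an endpoint mixes all lower levels, and a constant multiplier cannot single out any of them.

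We show that the bound generically disappears. The nonlinearity of the mixture score, which causes the error, also makes the endpoints a complete system of functions. Our contributions are:

- We prove that endpoint correction is universal for almost every scalar GMM, and extend this to every dimension at regular noise levels (Theorem 1).
- We deduce that it approaches the minimum mean-squared error (MMSE) and the optimal PD curve, also with fine-grid DDIM sampling (Corollary 2 and Theorem 3).
- For multipliers in $[0,2]$, we show that no finite correction is exact and that the coefficients must diverge (Proposition 4).

## 2 RELATED WORK

### 2.1 Score scaling and the posterior mean

Let $X\in\mathbb R^d$ have density
$$p_0=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k),\qquad \pi_k>0,\quad \Sigma_k\succ0,\quad K\ge2 .$$
Write $p_t=p_0*\mathcal N(0,tI)$ and $s_t=\nabla\log p_t$. At noise level $\tau>0$ we observe $Y=X+\sqrt\tau\,\varepsilon$, where $\varepsilon$ is an independent standard Gaussian. The posterior mean is $m(y)=y+\tau s_\tau(y)$ (Efron, 2011). The endpoint is defined by
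$$\frac{dy_t}{dt}=-\frac\lambda2\,s_t(y_t),\qquad y_\tau=y,\qquad T_\lambda(y)=y_0. \tag{1}$$
Anonymous (2027, Appendix C) shows that this is equivalent to the variance-preserving formulation. Theorem 1 of that paper states that $\inf_\lambda\mathbb E|T_\lambda(Y)-m(Y)|^2>0$ whenever two components differ.

### 2.2 Combining reconstructions

Freirich et al. (2021) obtain the optimal tradeoff between MSE and Wasserstein distance by interpolating between the posterior mean and its optimal transport to the source. Dornbusch et al. (2025) combine one-step and multistep diffusion outputs. Both constructions take the posterior mean as an ingredient. Wang et al. (2026), using per-coordinate multipliers, and Zilberstein et al. (2026), using flow maps, prove PD optimality for Gaussian sources. We know of no earlier theorem on the span of score-scaled endpoints for a non-Gaussian source.

### 2.3 Linearization and universal approximation

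Universality results for flows usually choose a time-dependent vector field from a control family (Li et al., 2019). Here the field is fixed, and only one constant varies.

Our proof uses several existing ideas. Poincaré linearization (Arnold, 1988) gives coordinates whose monomials are dense, as Mohr & Mezić (2016) observe for Koopman eigenfunctions. Leshno et al. (1993) extract monomials from dilations of one nonlinear function. Our averaging step is a nonlinear form of the adiabatic argument (Kato, 1950). The proof of Theorem 1(c) follows the principle behind Alberti (1991), that differential constraints disappear after a small set is discarded. Persistence of scalar modes under decreasing noise is classical in scale-space theory (Babaud et al., 1986). The new step, Lemma 5, recovers dilations of linearizing coordinates from the nonautonomous flow (1).

## 3 POSTERIOR-MEAN ERROR UNDER ENDPOINT CORRECTION

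We first state the universality theorem (Section 3.1), then its consequences for MSE (Section 3.2) and its cost (Section 3.3).

### 3.1 Universality for Gaussian mixtures

Fix **any** bounded sequence of distinct real multipliers $\lambda_0,\lambda_1,\dots$, such as $\lambda_0=1$ and $\lambda_j=1+1/j$. A *correction* is a map
$$Z=T_{\lambda_0}+\sum_{j=1}^n\eta_j\,(T_{\lambda_j}-T_{\lambda_0}). \tag{2}$$
It is *scalar* if the $\eta_j$ are real numbers and *coordinatewise* if they are diagonal matrices. The coefficients do not depend on the observation. SEC is the scalar case with $n=1$. A class of corrections is *universal* if, for every Borel map $f:\mathbb R^d\to\mathbb R^d$, it contains a sequence with $Z(Y)\to f(Y)$ in probability.

We call a level $\tau$ *regular* if two conditions hold.

1. All critical points of $p_\tau$ are nondegenerate, and each mode lies on a continuous curve $c(t)$, $0\le t\le\tau$, of nondegenerate modes of $p_t$.
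2. Along each such curve, the eigenvalues $\kappa(t)=(\kappa_1,\dots,\kappa_d)$ of $-Ds_t(c(t))$ are nonresonant:
$$\beta\cdot\kappa(t)\ne\kappa_l(t)\qquad\text{for all }l\text{ and all }\beta\in\mathbb N_0^d\setminus\{e_l\}. \tag{3}$$

"Almost every mixture" refers to Lebesgue measure on the parameters, with $d$ and $K$ fixed.

**Theorem 1 (Universality of endpoint correction).**

*(a) For almost every scalar mixture, scalar corrections are universal at all but countably many levels $\tau>0$.*

*(b) For almost every mixture in any dimension, all sufficiently small levels are regular, and coordinatewise corrections are universal at all but countably many regular levels.*

*(c) For almost every two-component mixture with a shared covariance, in any dimension, (b) holds with scalar corrections.*

Part (b) says that a single output coordinate, recorded at enough multipliers, linearly encodes any function of the whole observation. Some exceptional mixtures are unavoidable. A Gaussian source gives only affine corrections, and a source symmetric about zero gives only odd ones.

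The proof sends $\operatorname{Im}\lambda\to\infty$. The trajectory then rotates rapidly around a mode, and its endpoint approaches
$$\sum_\beta \psi_\beta\,e^{-\lambda\,\beta\cdot\theta/2}\,(\Gamma\Phi(y))^\beta .$$
Here $\Phi$ linearizes $s_\tau$, the $\psi_\beta$ are Taylor coefficients of the chart that linearizes $s_0$, $\theta=\int_0^\tau\kappa$, and $\Gamma$ is diagonal. Averaging over $\operatorname{Im}\lambda$ isolates each monomial. Analyticity transfers this information back to the prescribed real multipliers. Details are in Sections A.1–A.4.

### 3.2 Mean-squared error and DDIM

SEC clips its final image. Likewise, let $\operatorname{clip}_B$ truncate each coordinate to $[-B,B]$.

**Corollary 2 (MMSE and the optimal PD curve).** *Whenever Theorem 1 gives universality, for every $f$ with $\mathbb E|f(Y)|^2<\infty$ and every $\epsilon>0$, there are $B$ and a correction $Z$ of the stated type with*
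$$\mathbb E|\operatorname{clip}_BZ(Y)-f(Y)|^2<\epsilon .$$
*The same coefficients work for deterministic DDIM endpoints on all sufficiently fine grids. In particular, clipped corrections approach the MMSE and every point of the optimal MSE–$W_2$ curve.*

For a scalar source at high noise, clipping can be removed. Let $G_n$ be the minimum of $\mathbb E|Z(Y)-m(Y)|^2$ over scalar corrections (2) with $n$ terms.

**Theorem 3 (Vanishing excess MSE without clipping).** *Consider almost any scalar mixture, with means $\mu_k$ and variances $\sigma_k^2$. For all but countably many*
$$\tau\ge\max\{\sigma_{\max}^2,\ (\mu_{\max}-\mu_{\min})^2\},$$
*scalar corrections are dense in $L^2(P_Y)$. In particular, $G_n\to0$.*

The proofs are in Sections A.4 and A.5.

### 3.3 Finite and bounded corrections

**Proposition 4 (The limit is not attained).** *Suppose that only one component attains the largest covariance eigenvalue, and that all multipliers lie in $[0,2]$. Then no correction equals $m$, so $G_n>0$ for every $n$. Along any sequence of corrections converging to $m$ in probability, $\sum_j\|\eta_j\|\to\infty$.*

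The eigenvalue hypothesis holds for almost every mixture. For these multipliers, Theorem 3 therefore gives $0<G_n\downarrow0$. The proof is in Section A.6.

## 4 CONCLUSION

The lower bound for a single score-scaled endpoint does not extend to combinations of endpoints. For generic scalar mixtures, and at regular levels in higher dimensions, endpoint correction can approximate any denoiser using multipliers from any prescribed interval.

## 5 FUTURE WORK AND LIMITATIONS

These results describe what exact endpoints can represent. They give no rate in $n$, and diverging coefficients can amplify numerical error.

Three cases remain open. In dimension $d\ge2$, we do not treat irregular levels or scalar coefficients for general mixtures. Below the threshold of Theorem 3, we do not know whether clipping is necessary. For exceptional mixtures, including symmetric ones, the posterior mean may be approximable even when universality fails.

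## REFERENCES

G. Alberti. A Lusin type theorem for gradients. *Journal of Functional Analysis*, 100, 1991.

Anonymous. Limits of fixed score scaling in diffusion models under Gaussian mixtures. Submitted to *ICLR*, 2027.

V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 2nd edition, 1988.

J. Babaud, A. Witkin, M. Baudin, and R. Duda. Uniqueness of the Gaussian kernel for scale-space filtering. *IEEE TPAMI*, 8, 1986.

J. Dornbusch, E. Pfarr, F.-A. Vasluianu, F. Werner, and R. Timofte. A simple combination of diffusion models for better quality trade-offs in image denoising. arXiv:2503.14654, 2025.

B. Efron. Tweedie's formula and selection bias. *JASA*, 106, 2011.

D. Freirich, T. Michaeli, and R. Meir. A theory of the distortion–perception tradeoff in Wasserstein space. *NeurIPS*, 2021.

T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5, 1950.

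M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

Q. Li, T. Lin, and Z. Shen. Deep learning via dynamical systems: An approximation perspective. arXiv:1912.10382, 2019.

R. Mohr and I. Mezić. Koopman principle eigenfunctions and linearization of diffeomorphisms. arXiv:1611.01209, 2016.

Y. Wang, S. Bi, and Y.-J. A. Zhang. Training-free rate–distortion–perception traversal with diffusion. arXiv:2603.04005, 2026.

N. Zilberstein, M. Mardani, and S. Segarra. Flow map denoisers: Traversing the distortion-perception plane for inverse problems. arXiv:2606.19802, 2026.

## A PROOFS

Throughout, $a=\lambda/2$, and $C$ denotes constants that may change between lines. For a multi-index, $\beta\ge N$ means that every entry is at least $N$.

### A.1 Linearizing coordinates

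The score is holomorphic in $(t,y)$ near $[0,\infty)\times\mathbb R^d$. On the real domain it has linear growth, and $y\cdot s_t(y)<0$ outside a ball, locally uniformly in $t$ and the mixture parameters. Hence $T_\lambda(y)$ is real analytic in $(\lambda,y)$, and critical points lie in a bounded set.

Fix a regular level and one mode curve $c(t)$. By (3) the eigenvalues are simple, so $c(t)$, $\kappa(t)$ and an orthonormal eigenframe $O_t$ are analytic. Put $\Lambda_t=\operatorname{diag}\kappa(t)$. Poincaré's theorem gives a chart $\Psi_t(z)=c(t)+O_tz+\cdots$ satisfying
$$s_t(\Psi_t(z))=-D\Psi_t(z)\,\Lambda_tz. \tag{4}$$
The chart is real for real arguments. It is jointly holomorphic for $t$ near $[0,\tau]$ and $z$ near a fixed closed polydisc $\mathcal P$ centered at zero.

To see the joint holomorphy, choose $N$ with $N\min\kappa>\max\kappa$, taking extrema over $l$ and $t$. Condition (3) gives a polynomial chart, holomorphic in $t$, in which the frozen field $s_t$ is $-\Lambda_tz+O(|z|^{N+1})$. Along its flow $z(u)$, the derivative of $e^{u\Lambda_t}z(u)$ decays exponentially. The uniform limit as $u\to\infty$ defines $\Psi_t^{-1}$.

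Let $\phi_u$ be the flow of $s_\tau$, and let $\mathcal B$ be the basin of $c(\tau)$. For large $u$, the expression
$$\Phi(y)=e^{u\Lambda_\tau}\Psi_\tau^{-1}(\phi_u(y))$$
does not depend on $u$. It defines an analytic diffeomorphism from $\mathcal B$ onto an open subset of $\mathbb R^d$. Finally, write
$$\Psi_0(z)=\sum_\beta\psi_\beta z^\beta,\qquad \theta=\int_0^\tau\kappa(t)\,dt .$$

A subscript $j$ will distinguish the finitely many modes. Their basins cover almost all of $\mathbb R^d$, because every gradient trajectory converges to a critical point and the other stable manifolds have lower dimension.

### A.2 Endpoints at complex multipliers

**Lemma 5 (Complex multipliers).** *There are $\delta,C_0>0$ and a positive diagonal matrix $\Gamma$ with the following property. Let $E\subset\mathcal B$ be compact, $U\ge1$, and $A\ge C_0U$. Suppose that, for all $y\in E$ and all $a\in\mathbb C\cup\{\infty\}$ with $|a|>A$, the solution of*
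$$\xi'(u)=s_{\tau-u/a}(\xi(u)),\qquad \xi(0)=y, \tag{5}$$
*exists on $[0,U]$ and ends within $\delta$ of $c(\tau)$.*

*Then $T_{2a}(y)$ extends holomorphically to $\operatorname{Re}a>A$. The extension is continuous in $(a,y)$ and bounded independently of $E,U,A$. For fixed $x>A$, $y\in E$, and $a=x+i\omega$,*
$$T_{2a}(y)-\sum_\beta\psi_\beta\,e^{-a\beta\cdot\theta}(\Gamma\Phi(y))^\beta\longrightarrow0\qquad(\omega\to\infty). \tag{6}$$
*The terms of the series are $O(2^{-|\beta|})$ uniformly on $E$. Every compact $E\subset\mathcal B$ admits such $U$ and $A$.*

*Proof.* For the last assertion, choose $U$ so that $\phi_U(E)$ lies within $\delta/2$ of $c(\tau)$, and use continuous dependence on $1/a$.

**Continuation.** We solve (1) along two segments in complex time,
$$\tau\ \longrightarrow\ \tau_a:=\tau-U/a\ \longrightarrow\ 0 .$$
The first segment gives (5). For real $a>A$ and $C_0$ large, the two segments traverse $[0,\tau]$, so the result is the original endpoint.

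Parametrize the second segment by $t=\tau_a(1-r)$, $r\in[0,1]$, and put $t_r=\tau(1-r)$. Then $|t-t_r|\le U/|a|\le1/C_0$. Let $V=(D\Psi_t)^{-1}\partial_t\Psi_t$. By (4), the coordinate $z=\Psi_t^{-1}(y_t)$ satisfies
$$\frac{dz}{dr}=-a\tau_a\Lambda_tz+\tau_aV(t,z).$$
Setting $\tilde z=z-a^{-1}\Lambda_t^{-1}V(t,0)$ gives
$$\frac{d\tilde z}{dr}=-a\tau_a\Lambda_t\tilde z+\tau_a\,[V(t,\tilde z)-V(t,0)]+O(1/|a|). \tag{7}$$
Since $a\tau_a=a\tau-U$ and $\kappa_l(t)=\kappa_l(t_r)+O(U/|a|)$,
$$\operatorname{Re}\big(a\tau_a\kappa_l(t)\big)\ge(\tau\operatorname{Re}a-U)\min\kappa-CU\ge0$$
when $C_0$ is large. Thus $d|\tilde z|/dr\le C|\tilde z|+C/|a|$, and Grönwall's inequality yields $|\tilde z|\le C(\delta+1/C_0)$.

Choose $\delta$ and $1/C_0$ so small that $z$ and $\tilde z$ stay in $\frac12\mathcal P$. The solution then exists and is uniformly bounded. Both segments are ODEs in a real variable with holomorphic dependence on $a$, which proves the extension.

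**Averaging.** Fix $x$ and $y$. Put $\Theta(t)=\int_t^\tau\Lambda$ and $w=e^{a\Theta(t)}\tilde z$. Taylor expansion gives
$$a\Theta(t)=i\omega\Theta(t_r)+x\Theta(t_r)+U(1-r)\Lambda_{t_r}+O(1/\omega). \tag{8}$$
So $e^{\pm a\Theta(t)}$ is bounded as $\omega\to\infty$, and $w(0)\to\Phi(y)$. By (7),
$$w'=\tau_a\,e^{a\Theta(t)}[V(t,\tilde z)-V(t,0)]+O(1/\omega)$$
is bounded. Every sequence $\omega\to\infty$ therefore has a subsequence along which $w$ converges uniformly to some $\bar w$.

Expand $V_l(t,z)=\sum_\beta V_{l\beta}(t)z^\beta$. On $\frac12\mathcal P$ the terms are $O(2^{-|\beta|})$, so we may pass to the limit term by term in $\int_0^rw_l'$. By (8), the term with index $\beta$ is, up to $o(1)$, the integral of a fixed continuous function times
$$\exp\Big(i\omega\int_{t_r}^\tau(\kappa_l-\beta\cdot\kappa)\Big).$$
For $\beta\ne e_l$, the phase has nonvanishing derivative by (3). These terms vanish by the Riemann–Lebesgue lemma. What remains is $\bar w_l'=\tau V_{le_l}(t_r)\bar w_l$.

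The limit is therefore unique, and
$$w(1)\to\Gamma\Phi(y),\qquad \Gamma_{ll}=\exp\int_0^\tau V_{le_l}(t)\,dt>0 .$$
Since $T_{2a}(y)=\Psi_0\big(e^{-a\Theta(0)}w(1)+O(1/\omega)\big)$, we obtain (6). The point $e^{-x\Theta(0)}\Gamma\Phi(y)$ lies in $\frac12\mathcal P$ because $\tilde z(1)$ does. Cauchy's estimates then bound the terms of the series. ∎

### A.3 Generic mixtures

**Lemma 6 (Genericity).** *The following hold for almost every mixture, and also for almost every two-component mixture with a shared covariance.*

*(i) All sufficiently small levels are regular.*

*(ii) At every mode of $p_0$ and for every $\beta\ge2$, all coordinates of $\psi_\beta$ are nonzero.*

*(iii) At all but countably many regular levels, $\beta\cdot\theta_j\ne\beta'\cdot\theta_{j'}$ whenever $\beta\ge2$ and $(j,\beta)\ne(j',\beta')$.*

*In addition, for almost every scalar mixture, all but countably many levels are regular.*

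*Proof.* Both families are preserved by invertible linear changes of variable. They are also preserved by normalized tilts $p_0(x)e^{b\cdot x-x^\top Qx/2}$ with $Q$ symmetric and small.

A linear tilt replaces $s_0$ by $s_0+b$. Sard's theorem and Fubini's theorem, applied in natural parameters, show that almost every $p_0$ has only nondegenerate critical points. Near such a mixture, the critical points are analytic functions of the parameters. It suffices to work in countably many such neighborhoods.

**Eigenvalues at one mode.** At a mode $c$, write
$$p_0(c+x)=p_0(c)\sum_kw_k\,e^{g_k\cdot x-x^\top P_kx/2},\qquad \sum_kw_k=1,\quad\sum_kw_kg_k=0 .$$
Let $H=-Ds_0(c)$ and $\Delta_k=P_k-P_1$. Then
$$P_1=H-\sum_kw_k\Delta_k+\sum_kw_kg_kg_k^\top .$$
Consequently $c$, $H$ and $\zeta=(w_k,g_k,\Delta_k)_{k\ge2}$ are local analytic coordinates on the parameter space. For a shared covariance, omit $\Delta_2=0$.

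Since $H$ is a free coordinate, its eigenvalues are rationally independent almost everywhere. This gives (3) at $t=0$. For small $t$, the critical points persist and no new ones appear. Only finitely many $\beta$ can violate (3), so (i) follows.

**Taylor coefficients.** We have
$$\log p_0(c+x)=\text{const}-\tfrac12x^\top Hx+\mathcal R(x),$$
where $\mathcal R=O(|x|^3)$ depends only on $\zeta$. Its coefficients are rational in $\zeta$, with powers of $w_1$ as denominators. Fix the eigenframe $O$ of $H$. By the recursion in (4), each coordinate of $\psi_\beta$ is rational in $(\kappa,\zeta)$. By Fubini's theorem, it suffices to show that this rational function is not identically zero.

Replace $\kappa$ by $\kappa/\epsilon$, with $\kappa$ nonresonant. For $|\beta|\ge2$, equation (4) gives
$$\psi_\beta=\epsilon\,(H-(\beta\cdot\kappa)I)^{-1}[\nabla\mathcal R(Oz)]_\beta+O(\epsilon^2),$$
where brackets denote the coefficient of $z^\beta$. Set all $\Delta_k=0$ and $w_k=0$ for $k\ge3$, and put $g=g_2-g_1$. Then
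$$\mathcal R(x)=\sum_{n\ge3}\frac{b_n}{n!}(g\cdot x)^n,$$
where $b_n=w_2+O(w_2^2)$ is the $n$th Bernoulli cumulant. The coefficient of $\epsilon$ in $\psi_\beta$ is
$$b_{|\beta|+1}\frac{(O^\top g)^\beta}{\beta!}\,(H-(\beta\cdot\kappa)I)^{-1}g .$$
All its coordinates are nonzero for small $w_2>0$ and generic $g$. This proves (ii).

**Eigenvalues at two modes.** Let $c\ne c'$ be modes with matrices $H,H'$ and eigenvalues $\kappa,\kappa'$. Fix $\beta\ge2$ and $\beta'\in\mathbb N_0^d$. Let $\Pi(H,H')$ be the product of $\beta\cdot\kappa-\beta'\cdot\kappa'$ over all orderings of the two spectra. It is a polynomial in the matrix entries, hence analytic in the mixture parameters. Suppose that it vanishes on a neighborhood of $p_0$.

For $x\ne x'$, put $v=(x'-x)/|x'-x|$ and
$$\bar Q(x,x')=\int_0^1Ds_0(x+r(x'-x))\,dr,\qquad Q=\bar Q(x,x')-(I-vv^\top)\bar Q(c,c')(I-vv^\top).$$
The matrix $Q$ maps $x'-x$ to $s_0(x')-s_0(x)$, and it vanishes at $(x,x')=(c,c')$. The tilt with this $Q$ and $b=Qx-s_0(x)$ has critical points at $x$ and $x'$. Applying a further linear change of variable $M$ gives
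$$\Pi\big(M^\top(Q-Ds_0(x))M,\ M^\top(Q-Ds_0(x'))M\big)=0$$
for $(x,x',M)$ near $(c,c',I)$. By analyticity, this holds for all $M$ and throughout the connected component of $\{x\ne x'\}$ containing $(c,c')$.

Since $p_0$ has two modes, $\log p_0$ is not quadratic. Choose $x$ and a unit vector $v$ with $\rho:=\partial_v^3\log p_0(x)\ne0$. If $d=1$, take $v$ with the sign of $c'-c$. Set $x'=x+\epsilon v$ and $M=vv^\top$. The two matrices then have rank one, with nonzero eigenvalues
$$h=\epsilon\rho/2+O(\epsilon^2),\qquad h'=-\epsilon\rho/2+O(\epsilon^2).$$
Each factor of $\Pi$ is $\beta_lh-\beta'_{l'}h'$, which is nonzero for small $\epsilon>0$. This is a contradiction.

Together with rational independence at each mode, this shows that almost every mixture satisfies $\beta\cdot\kappa_j(0)\ne\beta'\cdot\kappa_{j'}(0)$ for all pairs in (iii). Distinct mode curves cannot meet, by the implicit function theorem. Each mode of $p_0$ has a maximal interval of nondegenerate, nonresonant continuation. On the intersection of two such intervals, $\beta\cdot\theta_j-\beta'\cdot\theta_{j'}$ is analytic in $\tau$ and has nonzero derivative at zero. It therefore has countably many zeros, proving (iii).

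**Scalar mixtures.** For $d=1$, condition (3) is automatic. Write $s_0(y)=b-qy+h_\zeta(y)$, where $b-qy$ is the score of the first component. Here $\zeta\in\mathbb R^{3K-3}$ lists the coefficients of the quadratic log-ratios of the other weighted components to the first.

The set $\{(\zeta,y):h_\zeta''(y)=0\}$ is the zero set of a nonzero analytic function, so its Hausdorff dimension is at most $3K-3$. The equations $s_0(y)=s_0'(y)=0$ determine $(b,q)$ smoothly from $(\zeta,y)$. Mixtures with a point where $s_0=s_0'=s_0''=0$ thus form a set of dimension at most $3K-3$. Allowing a common shift of the variances adds at most one dimension, while the parameter space has dimension $3K-1$. For almost every mixture, no $p_t$ has such a point.

At a degenerate critical point $(t_*,y_*)$, the function $u=\partial_yp$ then satisfies $u_t=u_{yy}/2\ne0$. Its zero set is locally the curve
$$t=t_*-(y-y_*)^2+O(|y-y_*|^3).$$
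Degenerate points are therefore isolated and occur at countably many levels. No curve of critical points can accumulate at one from $t>t_*$. Since critical points are bounded, the implicit function theorem continues every nondegenerate mode down to $t=0$. ∎

### A.4 Proofs of Theorem 1 and Corollary 2

Fix a mixture and a regular level satisfying Lemma 6(ii)–(iii). Given $f$ and $\epsilon>0$, choose a compact set $E\subset\bigcup_j\mathcal B_j$ on which $f$ is bounded and with $\mathbb P(Y\in E)>1-\epsilon$. Put $E_j=E\cap\mathcal B_j$. It suffices to prove that corrections are dense in $L^2(E;\mathbb R^d)$.

Let $h\in L^2(E;\mathbb R^d)$ be orthogonal to every $T_{\lambda_n}-T_{\lambda_0}$. The real analytic function
$$F(a)=\int_ET_{2a}(y)\cdot h(y)\,dy$$
is constant on a set with an accumulation point. It is thus constant on $\mathbb R$, and so is its extension to the half-plane given by Lemma 5.

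Fix a large $x$. By (6) and dominated convergence,
$$F(x+i\omega)=\sum_{j,\beta}e^{-(x+i\omega)\beta\cdot\theta_j}\ \psi_{j,\beta}\cdot\int_{E_j}(\Gamma_j\Phi_j)^\beta h\,dy+o(1).$$
The series converges absolutely. For given $j$ and $\beta\ge2$, multiply by $e^{i\omega\beta\cdot\theta_j}$, average over $\omega\in[0,W]$, and let $W\to\infty$. This frequency is nonzero and occurs only once, by Lemma 6(iii). Hence
$$\psi_{j,\beta}\cdot\int_{E_j}\Phi_j^\beta\,h\,dy=0\qquad(\beta\ge2). \tag{9}$$

**Parts (a) and (b).** Take $h=h_ie_i$, with only one nonzero coordinate. By Lemma 6(ii), $\int_{E_j}\Phi_j^\beta h_i=0$ for all $\beta\ge2$. Polynomials in $\Phi_j$ are dense in $C(E_j)$, so $h_i\prod_l\Phi_{j,l}^2=0$ almost everywhere. Thus $h_i=0$.

The $i$th coordinates of the endpoint differences therefore span a dense subspace of $L^2(E)$. Choosing coefficients separately for each $i$ proves (b). The last assertion of Lemma 6 gives (a).

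**Part (c).** Put $P=\Sigma^{-1}$ and $g=P(\mu_2-\mu_1)$. For almost every parameter, $g,Pg,\dots,P^{d-1}g$ is a basis. Then so are the vectors $v_k$ defined by
$$\operatorname{adj}(rI-P)\,g=\sum_{k=0}^{d-1}r^kv_k,$$
because $v_k$ is a monic polynomial of degree $d-1-k$ in $P$, applied to $g$.

Fix a basin and drop the index $j$. The score has the form $s_0(x)=-P(x-c(0))+\chi(x)g$ with $\chi$ scalar. With $\kappa=\kappa(0)$, equation (4) gives
$$((\beta\cdot\kappa)I-P)\psi_\beta\in\mathbb Rg\qquad(\beta\ne0).$$
For some $N\ge2$ and all $\beta\ge N$, the vector $\psi_\beta$ is therefore a nonzero multiple of $\sum_k(\beta\cdot\kappa)^kv_k$.

Choose $E$ so that, in each basin, $w=\Phi(y)$ avoids the coordinate hyperplanes and $w_1$ lies in a compact nowhere dense set. This costs arbitrarily little probability, since the law of $\Phi(Y)$ on the basin has a density. On each half-space $\pm w_1>0$, use coordinates
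$$w_1=\pm e^{\kappa_1u},\qquad w_l=e^{\kappa_lu}q_l\quad(l\ge2),$$
so that $\partial_uw^\beta=(\beta\cdot\kappa)w^\beta$. Let $J_k(u,q)$ be the density of the measure $(v_k\cdot h)\,dy$ in these coordinates. Summing over the two half-spaces, (9) becomes
$$\sum_k\int J_k\,\partial_u^k\varphi\,du\,dq=0\qquad\text{for }\varphi=w^\beta,\ \beta\ge N .$$
Near the support, linear combinations of these monomials approximate any smooth function together with its first $d-1$ derivatives. Hence $\sum_k(-\partial_u)^kJ_k=0$ as a distribution on each half-space.

Suppose that $k$ is the largest index with $J_k\ne0$. If $k=0$, the equation is already a contradiction. Otherwise, integrate it $k$ times from $u=-\infty$. This expresses $J_k$ through iterated integrals of $J_0,\dots,J_{k-1}$. For almost every $q$, it therefore agrees almost everywhere with a continuous function of $u$. That function vanishes on a dense open set, so it is zero, again a contradiction.

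All $J_k$ vanish, and the $v_k$ form a basis. Thus $h=0$. ∎

*Proof of Corollary 2.* Choose $B$ so that $\operatorname{clip}_Bf$ is close to $f$ in $L^2(P_Y)$. If $Z\to f$ in probability, bounded convergence gives $\operatorname{clip}_BZ\to\operatorname{clip}_Bf$ in $L^2(P_Y)$.

For a finite GMM, DDIM endpoints converge to $T_\lambda$ in $L^2(P_Y)$ as the maximal step tends to zero (Anonymous, 2027, Proposition 4 and Corollary 6). The DDIM claim follows because a correction has finitely many terms and clipping is 1-Lipschitz.

Finally, $Dm=\operatorname{Cov}(X\mid Y)/\tau\succ0$, so $m(Y)$ has a density. Each point of the optimal PD curve is then attained by interpolating between $m(Y)$ and its optimal transport map to $p_0$ (Freirich et al., 2021). This is a square-integrable function of $Y$. Both MSE and $W_2$ are continuous under $L^2$ convergence. ∎

### A.5 Proof of Theorem 3

Assume the conclusions of Lemma 6 and that the variances are distinct. All critical points of $p_\tau$ lie in $[\mu_{\min},\mu_{\max}]$. By the assumption on $\tau$, every component density is strictly concave there. So $p_\tau$ has one critical point, which we translate to zero.

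**Tail estimates.** The widest component, with mean $\mu_*$, dominates in narrow complex sectors about the real axis. Hence, for some $\epsilon>0$, the score is holomorphic on
$$\Omega=\{(t,y):\operatorname{dist}(t,[0,\tau])<\epsilon,\ |\operatorname{Im}y|<\epsilon(1+|\operatorname{Re}y|)\},$$
and on this set
$$s_t(y)=-\frac{y-\mu_*}{\sigma_{\max}^2+t}+O(e^{-\epsilon|y|^2}).$$
After decreasing $\epsilon$, Cauchy's estimates give
$$|\partial_ys|\le C,\qquad|\partial_y^2s|\le\frac C{1+|y|},\qquad|\partial_ts|\le C(1+|y|). \tag{10}$$
Also $2\gamma\le-s_\tau(y)/y\le C$ on $\mathbb R\setminus\{0\}$, for some $\gamma>0$.

We have $\Phi'/\Phi=-\kappa(\tau)/s_\tau$. Moreover, $-s_\tau'$ is a weighted average of component precisions minus a variance, so $\kappa(\tau)\le1/(\sigma_{\min}^2+\tau)$. Therefore
$$|\Phi(y)|\le C(1+|y|)^\rho,\qquad\rho=\kappa(\tau)(\sigma_{\max}^2+\tau)<2. \tag{11}$$

Let $h\in L^2(P_Y)$ be orthogonal to all endpoint differences. Put $d\nu=h\,dP_Y$ and $F(a)=\int T_{2a}\,d\nu$. By Cauchy–Schwarz, $|\nu|$ has Gaussian tails.

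For real $a_0$ and complex $a$ nearby, (10) and Grönwall's inequality bound the difference of the two trajectories by $C|a-a_0|(1+|y|)$. The real trajectory satisfies $1+|y_t|\ge(1+|y|)/C$. So the complex trajectory stays in $\Omega$ for $a$ in a neighborhood independent of $y$. Thus $F$ is real analytic, and hence constant.

**Growing compact sets.** Let $E_U=\{|y|\le e^{\gamma U}\}$ for large integers $U$. On this set, $|\phi_U(y)|\le e^{-\gamma U}$. Compare the solution of (5) with $\phi_u=\phi_u(y)$ through the relative error
$$\varrho(u)=\frac{|\xi(u)-\phi_u|}{1+|\phi_u|}.$$
The linearized flow from $u'$ to $u\ge u'$ is multiplication by
$$\frac{s_\tau(\phi_u)}{s_\tau(\phi_{u'})}\le C\,\frac{1+|\phi_u|}{1+|\phi_{u'}|},$$
interpreted by continuity at $y=0$. Variation of constants and (10) give
$$\varrho(u)\le C\int_0^u\big(\varrho^2+U/|a|\big).$$
For $|a|>U^4$ and $U$ large, a continuity argument yields $\varrho\le2CU^2/|a|$ on $[0,U]$. Lemma 5 therefore applies to $E_U$ with $A=U^4$.

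Define $F_U(a)=\int_{E_U}T_{2a}\,d\nu-F(0)$ for $\operatorname{Re}a>U^4$. Rescale $h$ so that $|F_U|\le1$ for all large $U$. Put $\epsilon_U=\exp(-e^{\gamma U})$. Since $|T_{2a}(y)|\le C+|y|$ for real $a\ge0$, the Gaussian tails give
$$|F_U|\le\epsilon_U\ \text{ on }(U^4,\infty),\qquad|F_U-F_{U+1}|\le\epsilon_U\ \text{ on }\operatorname{Re}a>(U+1)^4. \tag{12}$$

**Propagation of smallness.** Fix $\omega$. Let $b_U$ be the supremum of $|F_U|$ on the disc $D_U$ with center $3U^4+i\omega$ and radius $U^4$. We claim that
$$b_U\le\exp(-e^{\gamma U/2})\qquad(U\ge U_0), \tag{13}$$
with $U_0$ independent of $\omega$.

Once $U^4\ge|\omega|$, rescale $a$ by $U^4$. The two-constants theorem and (12) give $b_U\le\epsilon_U^{c_1}$ for an absolute $c_1>0$. So (13) holds for all sufficiently large $U$, depending on $\omega$.

The disc $D_U$ lies in the concentric enlargement of $D_{U+1}$ by a factor $1+O(1/U)$. The function $F_{U+1}$ is bounded by one on the double of $D_{U+1}$. Hadamard's three-circles theorem and (12) give
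$$b_U\le b_{U+1}^{\,1-C/U}+\epsilon_U .$$
For large $U$ we have $(1-C/U)e^{\gamma/2}\ge e^{\gamma/4}$. Downward induction now proves (13) down to a threshold independent of $\omega$.

**Moments.** Average along $\operatorname{Re}a=3U^4$ as in Section A.4. For each $k\ge2$,
$$|\psi_k|\,\Gamma^k\,\Big|\int_{E_U}\Phi^k\,d\nu\Big|\le\exp\big(3k\theta U^4-e^{\gamma U/2}\big)\longrightarrow0 .$$
All moments of the pushforward of $\Phi^2\,d\nu$ under $\Phi$ therefore vanish. By (11), its total variation has exponential moments. Its Fourier transform is then analytic and identically zero. Hence $h=0$. ∎

### A.6 Proof of Proposition 4

We adapt the boundary-layer estimate of Anonymous (2027, Lemma 20), making it uniform in the multiplier. Let the first component have the largest eigenvalue $S$, with unit eigenvector $v$. Translate so that $\mu_1=0$.

For $a\in[0,1]$, the flow of this component alone, started at $Rv$, is
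$$\bar y_t=\Big(\frac{S+t}{S+\tau}\Big)^aRv .$$
Let $\ell_k(t)$ be the ratio of the $k$th weighted component density to the first at $(t,\bar y_t)$. For $k\ge2$, the part of $\log\ell_k$ that is quadratic in $R$ equals $-R^2H_k(t)/2$, where
$$H_k(t)=\frac{(S+t)^{2a-2}}{(S+\tau)^{2a}}\sum_lv_l^2\,(S-\varsigma_l)\,\frac{S+t}{\varsigma_l+t}.$$
Here $\varsigma_l<S$ are the eigenvalues of $\Sigma_k$, and $v_l$ are the coordinates of $v$ in its eigenbasis.

Thus $H_k>0$, and $H_k'$ is negative and bounded away from zero, uniformly in $a$ and $t$. The remaining terms of $\log\ell_k$ have time derivative $O(R)$. For some $c_1>0$ and all large $R$,
$$\sum_{k\ge2}\ell_k(t)\le L_R\,e^{-c_1R^2(\tau-t)},\qquad L_R:=\sum_{k\ge2}\ell_k(\tau)\to0 .$$

Within distance $1/R$ of $\bar y_t$, the density ratios change by a bounded factor. There the mixture score differs from the first component's score by $O(RL_Re^{-c_1R^2(\tau-t)})$. Grönwall's inequality keeps the true trajectory within $O(L_R/R)$ of $\bar y_t$, so it never leaves this tube.

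Consequently, uniformly over corrections with $\sum_j\|\eta_j\|\le M$,
$$v\cdot Z(Rv)=\alpha_ZR+O(L_R/R), \tag{14}$$
with $\alpha_Z$ bounded and independent of $R$. On the other hand, Tweedie's identity gives
$$\frac{S}{S+\tau}R-v\cdot m(Rv)=(\tau+o(1))\,R\sum_{k\ge2}H_k(\tau)\,\ell_k(\tau)\asymp RL_R .$$
So $m$ does not satisfy (14) for any slope.

Corrections with $\sum_j\|\eta_j\|\le M$ are locally bounded and equicontinuous. If a sequence of them converged to $m$ in probability, a subsequence would converge locally uniformly to $m$, with convergent slopes. Then $m$ would satisfy (14), a contradiction.

In particular, no correction equals $m$. For fixed $n$, corrections form a finite-dimensional affine subspace of $L^2(P_Y)$, which is closed. Hence $G_n>0$. ∎
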